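# Generating multivariate densities bounded above and below from the same random bits: a sharp logarithmic loss in the Wasserstein $L_\infty$-metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the line, the inversion method generates all distributions from the same random bits. Two distributions at Wasserstein $L_\infty$-distance $\delta$ then yield outputs that differ by at most $\delta$. Devroye and Gravel left open the extension to dimension $d\ge2$. We determine how far it is possible for densities on the unit cube that share a positive lower bound. If the densities also share an upper bound, the best almost-sure guarantee is exactly of order $\delta\log(1/\delta)$. One construction attains it for all $\delta$, and the logarithm is necessary even for smooth, nearly uniform densities. Conditional inversion and the optimal transport map both fall short of this rate. If the upper bound is replaced by a bound in $L_q$ with $1\le q<\infty$, the supremum of the attainable Hölder exponents is $q/(q+d)$.

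## List of symbols

1. $I=[0,1]^d$, $\lambda$ is the Lebesgue measure, and $t^+=\max\{t,0\}$.
2. $\|x\|$ is the maximum norm on $\mathbb R^d$, used for all distances, and $|x|$ is the Euclidean norm.
3. $W(f,g)$ is the minimum of $\operatorname{ess\,sup}\|X-Y\|$ over all couplings of $X\sim f$ and $Y\sim g$.
4. $\mathcal F_q(a,b)$ is the class of probability densities $f$ on $I$ with $f\ge a$ and $\|f\|_q\le b$. We always assume $0<a<1<b<\infty$.
5. $c$ and $C$ are positive constants that may change from line to line. They may depend on $d$ and on the other fixed parameters of a statement, but not on $\delta$, $f$ or $g$.

## 1 Introduction

Let $U$ be uniform on $[0,1]$, and let $F$ and $G$ be distribution functions on the line. Devroye and Gravel [6, section 3.2] show that
$$\operatorname{ess\,sup}|F^{-1}(U)-G^{-1}(U)|=W(F,G),$$
and they leave the multivariate extension for further research. A single pair of distributions has an optimal coupling in any dimension. What is special about inversion is that it couples all pairs optimally at once. If a simulation is rerun with the same bits and a perturbed target, the output moves no more than the target did.

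**Definition 1 (transform).** A *transform* for a class $\mathcal F$ of densities is a family of random vectors $X_f\sim f$, $f\in\mathcal F$, defined on one probability space. Its *modulus* is
$$\omega(\delta)=\sup\big\{\operatorname{ess\,sup}\|X_f-X_g\| : f,g\in\mathcal F,\ W(f,g)\le\delta\big\}.$$

Thus inversion has $\omega(\delta)\le\delta$ when $d=1$. Our main result is the following.

**Theorem.** *Let $d\ge2$ and $0<a<1<b$.*

*(i) Every transform for $\mathcal F_\infty(a,b)$ has $\omega(\delta)\ge c\,\delta\log(1/\delta)$ for all small $\delta$. There is a transform with $\omega(\delta)\le C\delta\log(1/\delta)$ for all $0<\delta\le1/2$.*

*(ii) Let $1\le q<\infty$. Every transform for $\mathcal F_q(a,b)$ has $\omega(\delta)\ge c\,\delta^{q/(q+d)}$ for all small $\delta$. For each $0<\gamma<q/(q+d)$, there is a transform with $\omega(\delta)\le C\delta^\gamma$ for all $\delta>0$.*

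The lower bound $a>0$ cannot simply be dropped, as remark 1 shows. Changing the norm on $\mathbb R^d$ affects only the constants.

The closest quantitative work that we know concerns expected displacement. Charikar [4] coupled all distributions on a finite metric space with polylogarithmic loss in expected distance. Li and Anantharam [10] showed that, for $d\ge2$, all distributions on $\mathbb R^d$ can be coupled within a constant factor of the optimal $\mathbf E|X-Y|^s$ exactly when $0<s<1$. Such couplings permit large jumps of small probability, which definition 1 excludes. Delalande and Mérigot [5] prove Hölder stability of optimal transport maps in $L_2$. On the qualitative side, Blumenthal and Corson [1] and Jost, Kell and Rodrigues [7] give conditions under which a family of distributions is represented by random continuous maps.

Our logarithmic lower bound has a linear ancestor: the divergence has no bounded linear right inverse from $L_d$ to $L_\infty$ (Bourgain and Brezis [2]). Naor and Schechtman [12] use a related Sobolev obstruction for the earthmover distance. Our construction starts from the Poisson selection rule of Li and El Gamal [11], applied scale by scale as in [10]. We add a device that removes every jump and keeps the output distribution exact.

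Section 2 contains the lower bounds and section 3 the constructions.

## 2 Universal lower bounds

Section 2.1 obtains the logarithm by computing a divergence in two ways. Section 2.2 treats unbounded densities with a closed loop of targets. Section 2.3 examines the two usual multivariate versions of inversion. Throughout, $d\ge2$.

### 2.1 Bounded densities

For an integrable function $u$ on $I$, put
$$\|u\|_*=\sup_{\lambda(A)>0}\ \lambda(A)^{-(1-1/d)}\Big|\int_Au\Big|.$$

**Lemma 1.** *If $f,g\ge1/2$ are densities on $I$, then $W(f,g)\le C\|f-g\|_*$.*

*Proof of lemma 1.* For a nonempty closed $A\subseteq I$, let $A_t$ be its closed $t$-neighbourhood in $I$, and let $v(A)=\min\{\lambda(A),1-\lambda(A)\}^{1-1/d}$. The relative isoperimetric inequality for the cube states that, for some $c_d>0$,
$$\liminf_{t\downarrow0}\frac{\lambda(A_t)-\lambda(A)}t\ge c_d\,v(A).$$
Since $g-f$ has integral zero, we also have $|\int_A(g-f)|\le\|f-g\|_*v(A)$.

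Let $t=2\|f-g\|_*/c_d$, and set $H(s)=\int_{A_{st}}((1-s)f+sg)$ for $0\le s\le1$. The function $H$ is continuous, and its lower right derivative is at least $(c_dt/2-\|f-g\|_*)\,v(A_{st})=0$. Hence $\int_Af\le\int_{A_t}g$ for every closed $A$. By Strassen's theorem [14], this is equivalent to $W(f,g)\le t$. ∎

The next theorem allows inexact outputs. It therefore also covers the $\epsilon$-accurate sampling algorithms of [6], run on a common stream of bits with $\epsilon\le\delta$.

**Theorem 1.** *Fix an integer $m\ge0$ and $\eta>0$. Let $\mathcal F$ consist of the smooth densities on $I$ with $\|f-1\|_{C^m}\le\eta$, and let $\delta$ be small enough. Suppose that each $X_f$, $f\in\mathcal F$, has a distribution within $W$-distance $\delta$ of $f$. Suppose also that $\|X_f-X_g\|\le M\delta$ almost surely whenever $W(f,g)\le\delta$. Then $M\ge c\log(1/\delta)$.*

*Proof of theorem 1.* Let $N=\lfloor\delta^{-1/(d+m+2)}\rfloor$. Divide $I$ into $N^d$ equal cubes $Q_z$, indexed by their centres $z$. Fix a smooth probability density $\phi$ supported in $(-1/2,1/2)^d$. For $\xi=(\xi_z)\in\mathbb R^{N^d}$, define
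$$u_\xi(y)=\sum_z\xi_z\big(\phi(N(y-z))-N^{-d}\big),\qquad f_\xi=1+u_\xi .$$
Let $\tau=N^{-m-1}$ and $B=[-\tau,\tau]^{N^d}$. For $\xi\in B$ we have $\|u_\xi\|_{C^m}\le C/N$, so $f_\xi\in\mathcal F$ and $f_\xi\ge1/2$. By lemma 1, $W(f_\xi,f_{\xi'})\le[\xi-\xi']$ on $B$, where $[\xi]=C\|u_\xi\|_*$ is a seminorm. We write $X_\xi$ for $X_{f_\xi}$.

We first replace $X_\xi$ by a Lipschitz function of $\xi$. Subdividing the segment from $\xi$ to $\xi'$ gives
$$\|X_\xi-X_{\xi'}\|\le M[\xi-\xi']+M\delta\quad\text{almost surely}.$$
Take a countable dense set $D\subset B$ and define, for $1\le i\le d$,
$$\tilde X_i(\xi)=\inf_{\xi'\in D}\big\{(X_{\xi'})_i+M[\xi-\xi']\big\}.$$
Each $\tilde X_i$ is $M$-Lipschitz for $[\,\cdot\,]$. For each $\xi\in B$, we have $\|\tilde X(\xi)-X_\xi\|\le M\delta$ almost surely.

Define $G:\mathbb R^d\to\mathbb R^{N^d}$ and a random Lipschitz vector field $\Phi$ on $B$ by
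$$G_z(x)=-\tfrac12\log\big(|x-z|^2+N^{-2}\big),\qquad \Phi(\xi)=G(\tilde X(\xi)).$$
For $y\in Q_z$, we have $|\partial_iG_z(x)|\le\min\{N,\,C/|x-y|\}$. Because $d\ge2$,
$$\int_A\frac{dy}{|x-y|}\le C\lambda(A)^{1-1/d}\quad\text{for all }x\text{ and }A .$$
It follows that $|u_{\partial_iG(x)}(y)|\le C/|x-y|+C$, and then that $[\partial_iG(x)]\le C$ for every $x\in\mathbb R^d$. At almost every $\xi$, the chain rule gives
$$\operatorname{div}\Phi(\xi)=\sum_{i=1}^d\sum_z\partial_iG_z(\tilde X(\xi))\,\frac{\partial\tilde X_i}{\partial\xi_z}(\xi)\le CM. \tag{1}$$
Indeed, the inner sum is the derivative of $\tilde X_i$ in a direction of seminorm at most $C$.

We now compute the mean divergence from the distributions alone. Since $G_z$ is $CN$-Lipschitz,
$$\mathbf E\,\Phi_z(\xi)=\int_IG_zf_\xi+O\big(N(M+1)\delta\big).$$
The integral is affine in $\xi$. We have $G_z\ge\log N-C$ on $Q_z$ and $\int_IG_z\le C$, so its slope in $\xi_z$ is at least $N^{-d}(\log N-C)$.

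The average of $\partial\Phi_z/\partial\xi_z$ over $B$ is the difference of the averages of $\Phi_z$ over the faces $\xi_z=\pm\tau$, divided by $2\tau$. Summing over $z$, we find that the expected average of $\operatorname{div}\Phi$ is at least
$$\log N-C-CN^{d+1}(M+1)\delta/\tau\ \ge\ \log N-C(M+1).$$
Together with (1), this gives $\log N\le C(M+1)$. ∎

With $m=0$ and $\eta=\min\{1-a,b-1\}$, we obtain the lower bound in part (i).

### 2.2 Unbounded densities

Two antipodal points on a circle exchange places after half a turn. This is a known obstruction to continuous selection; see for instance Lavenant [8]. We replace the points by peaks and measure how much mass can leak between them.

**Theorem 2.** *For $1\le q<\infty$, every transform for $\mathcal F_q(a,b)$ has $\omega(\delta)\ge c\,\delta^{q/(q+d)}$ for all small $\delta$.*

*Proof of theorem 2.* Put $r=c_0\delta^{q/(q+d)}$ and suppose that $\omega(\delta)\le r$. For small $\delta$ we have $\delta\le r\le1/20$. Let $A(t)$ be the axis-parallel cube of side $2r$ with centre
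$$(\tfrac12,\dots,\tfrac12)+5r(\cos t,\sin t,0,\dots,0).$$
The distance between $A(t)$ and $A(t+\pi)$ exceeds $5r$. Let $\eta=\min\{1-a,b-1\}/2$ and $\mu=\eta r^{d-d/q}$. The densities
$$f_t=1-2\mu+\mu(2r)^{-d}\,\mathbf 1_{A(t)\cup A(t+\pi)}$$
belong to $\mathcal F_q(a,b)$. They satisfy $f_\pi=f_0$ and $W(f_t,f_{t'})\le5r|t-t'|$.

Let $n=\lceil5\pi r/\delta\rceil\le17r/\delta$, $t_i=\pi i/n$ and $X_i=X_{f_{t_i}}$. If $X_0\in A(0)$, then $X_n=X_0\notin A(\pi)$. So for some $i$ we have $X_i\in A(t_i)$ and $X_{i+1}\notin A(t_{i+1})$.

On this event, $X_{i+1}$ is almost surely within $r$ of $A(t_i)$, and therefore outside both peaks of $f_{t_{i+1}}$. For each $i$, the event thus has probability at most $(4r)^d$. Hence $\mu\le n(4r)^d$, which gives $\eta\le17\cdot4^dc_0^{1+d/q}$. This is false for a small enough constant $c_0$. ∎

*Remark 1.* Take $r=1/20$ and $\mu=1/2$, so that there is no mass outside the peaks. The same argument shows that every transform for all densities bounded by $10^d$ has $\omega(\delta)\ge1/20$ for all $\delta>0$.

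### 2.3 Interlude about two classical transforms

Conditional inversion [13] generates the coordinates in turn from their conditional distribution functions. The Brenier transform [3] returns $T_f(U)$, where $U$ is uniform on $I$ and $T_f$ is the almost everywhere unique gradient of a convex function with $T_f(U)\sim f$. Neither attains the rate in part (i).

**Theorem 3.** *On $\mathcal F_\infty(a,b)$ and for all small $\delta$, conditional inversion has $\omega(\delta)\ge c$. The Brenier transform has $\omega(\delta)\ge c\,\delta^\gamma$ for some $\gamma=\gamma(d,a,b)<1$.*

*Proof of theorem 3.* Let $f_\pm(x)=1\pm\eta(-1)^{\lfloor2Nx_1\rfloor+\lfloor2x_2\rfloor}$ with $\eta=\min\{1-a,b-1\}$. Exchanging adjacent strips shows that $W(f_+,f_-)\le1/(2N)$. Conditional inversion gives both outputs the same first coordinate. The two conditional quantile functions of the second coordinate are continuous, and they differ by $\eta/(1+\eta)$ at $1/2$. This proves the first claim.

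For the second claim we use affine self-similarity, as in the examples of Wang [15]. Centre $I$ at the origin. Let $\chi$ be smooth, supported in $\{|x|<1/4\}$, and equal to $1$ on $\{|x|\le1/8\}$. For $1<\ell\le2$ and $n\ge1$, put $A=\operatorname{diag}(\ell,1/\ell,1,\dots,1)$ and
$$w(x)=\tfrac12\chi(x)\big(|Ax|^2-|x|^2\big),\qquad u(x)=\tfrac12|x|^2+\sum_{i=0}^{n-1}16^{-i}w(4^iA^ix).$$
For $|x|<1/4$, let $i<n$ be the largest index with $|4^iA^ix|<1/4$. Since $|4Ay|\ge2|y|$ for all $y$, the earlier terms telescope, and
$$D^2u(x)=A^i\big(\mathrm{Id}+D^2w(4^iA^ix)\big)A^i .$$
Fix $\ell$ close enough to $1$, independently of $n$. Then $u$ is convex and $\det D^2u\in[1/b,1/a]$. Hence $T=\nabla u$ is the Brenier map of some $f\in\mathcal F_\infty(a,b)$, with $f=1$ outside $\{|x|<1/4\}$.

Let $t=8^{-n}/2$. The map $T'(x)=T(x-te_1)+te_1$ is the Brenier map of the density $g$ obtained by translating $f-1$ by $te_1$. Choose a smooth divergence-free vector field, compactly supported inside $I$ and equal to $e_1$ on $\{|x|\le1/3\}$. Its flow at time $t$ carries $f$ to $g$, so $W(f,g)\le Ct$.

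On $\{|x|\le8^{-n}\}$ we have $T(x)=A^{2n}x$. Thus $\|T-T'\|=(\ell^{2n}-1)t$ near the origin. Since $\omega$ is nondecreasing, the claim follows with $\gamma=1-2\log\ell/\log8$. ∎

## 3 Constructions

Section 3.1 builds a random path that homes in on a variate. A change of target can alter this path only where two candidates are nearly tied. In section 3.2 the output retreats along the path when a tie approaches, in the spirit of Lipschitz extension by random partitions [9]. The retreat changes the distribution by a fixed affine operator, which we invert in advance. Section 3.3 applies this once to unbounded densities. Section 3.4 applies it in blocks of scales to reach $\delta\log(1/\delta)$.

We work on the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. Densities, convolutions and $L_q$-norms on $\mathbb T$ refer to its uniform probability measure. Let $\Pi:\mathbb R^d\to I$ replace each coordinate by its distance to $2\mathbb Z$. This map is $1$-Lipschitz and fixes $I$. We identify a density $f$ on $I$ with the density $f\circ\Pi$ on $\mathbb T$. If $Y$ has this density modulo $2\mathbb Z^d$, then $\Pi(Y)\sim f$.

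### 3.1 A random path for every density

For $j\ge1$, let the $\zeta_j$ be independent and uniform on $B_j=[-2^{1-j},2^{1-j}]^d$. For $j\ge0$, let $K_j$ be the density on $\mathbb T$ of $\sum_{i>j}\zeta_i$. Given a density $h$ on $\mathbb T$ that is bounded away from zero, put $h_j=K_j*h$. These functions are continuous and positive, and
$$h_0=1,\qquad h_{j-1}(y)=\mathbf E\,h_j(y+\zeta_j).$$

The following independent random objects are shared by all $h$:

- a point $Y_0$, uniform on $[2,4]^d$;
- for each $j\ge1$, a unit-rate Poisson process $T_{j1}<T_{j2}<\cdots$ on $(0,\infty)$;
- for each $j\ge1$, points $Z_{j1},Z_{j2},\dots$, uniform on $B_j$.

> **Procedure 1** (input $h$). For $j=1,2,\dots$:
>
> 1. Give candidate $i$ the score $\log T_{ji}-\log h_j(Y_{j-1}+Z_{ji})$.
> 2. Let $i^*$ be the first index with the smallest score, and set $Y_j=Y_{j-1}+Z_{ji^*}$.
> 3. Let $V_j$ be the gap between the two smallest scores.

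Write $Y_\infty=\lim Y_j$.

**Lemma 2.** *The point $Y_\infty$ modulo $2\mathbb Z^d$, the steps $Y_j-Y_{j-1}$ and the gaps $V_j$ are mutually independent. The point has density $h$, the $j$-th step is uniform on $B_j$, and each gap is standard exponential.*

*Proof of lemma 2.* Condition on the levels before $j$. By the mapping theorem for Poisson processes, the exponentials of the scores form a Poisson process of rate $h_{j-1}(Y_{j-1})$. The attached points $Z$ are independent marks, with density $h_j(Y_{j-1}+z)/h_{j-1}(Y_{j-1})$ relative to the uniform distribution on $B_j$. The ratio of the first arrival time to the second is uniform on $(0,1)$. Hence $V_j$ is standard exponential, independently of $Y_j$ and of the past. Later levels do not use $V_j$, so the gaps are independent of the whole path.

The step densities telescope. Relative to the product of the uniform distributions, $Y_0$ and the first $n$ steps have joint density $h_n(Y_n)$. Change variables on $\mathbb T$ from $Y_0$ to $Y_n$. This shows that $Y_n$ and the first $n$ steps are independent, with $Y_n\sim h_n$ on $\mathbb T$ and with uniform steps. Now let $n\to\infty$. ∎

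### 3.2 Removing the jumps

Fix $\alpha\in(0,1]$ and widths $\theta,\theta_1,\theta_2,\ldots\in(0,1/2)$.

> **Procedure 2** (inputs $h$ and $x\in I$).
>
> 1. Run procedure 1. Define $y:[0,2]\to\mathbb R^d$ by $y(0)=Y_\infty$, $y(2^{-j})=Y_j$ for $j\ge0$, $y(2)=x$, and linear interpolation.
> 2. Set $R_0=2\big(1-\operatorname{dist}(x,\partial I)/\theta\big)^+$.
> 3. For $j\ge1$, set $R_j=2^{1-j}\big((1-V_j/\theta_j)^+\big)^\alpha$.
> 4. Set $R=\sup_{j\ge0}R_j$ and return $\Pi(y(R))$.

The path $y$ is $4$-Lipschitz. A tie at level $j$ forces $R\ge2^{1-j}$, where the path does not depend on the winner. The input $x$ will serve to join neighbouring cubes in section 3.4.

Let $X_*$ be either the centre of $I$ or an independent uniform point of $I$. With $x=X_*$, lemma 2 shows that the distribution of $R$ does not depend on $h$. For $1\le q\le\infty$, put
$$\sigma=\mathbf E\big[(2/R)^{d/q};\ R>0\big]\ \ge\ \mathbf P\{R>0\}.$$

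**Lemma 3.** *There is $\theta_*=\theta_*(d,a,b)>0$ with the following property. If $\theta,\sigma\le\theta_*$, we can assign a density $h$ to each $f\in\mathcal F_q(a,b)$ so that the output $\Psi(f,x)$ of procedure 2 satisfies:*

*(a) $\Psi(f,X_*)$ has density $f$.*

*(b) The map $x\mapsto\Psi(f,x)$ is $(1+8/\theta)$-Lipschitz and fixes every point of $\partial I$.*

*(c) If $|K_j*(f-g)|\le e_j\,K_j*(f+g)$ on $\mathbb T$ for all $j\ge1$, then for all $x$,*
$$\|\Psi(f,x)-\Psi(g,x)\|\le12\sup_{j\ge1}\Delta_j,\qquad\text{where }\ \Delta_j=2^{1-j}\min\{1,32e_j/\theta_j\}^\alpha .$$

*Proof of lemma 3.* Part (b) follows from the definition, since $R$ is $(2/\theta)$-Lipschitz in $x$ and equals $2$ on $\partial I$.

*Part (a).* Take $x=X_*$ and split according to whether $R=0$, $0<R\le1$ or $R>1$. By lemma 2, the density of $y(R)$ on $\mathbb T$ is
$$p\,h+\kappa*h+\beta. \tag{2}$$
Here $p=\mathbf P\{R=0\}$, $\kappa$ is the subdensity of $y(R)-Y_\infty$ on the event $0<R\le1$, and $\beta$ is the subdensity of $y(R)$ on the event $R>1$. None of $p$, $\kappa$, $\beta$ depends on $h$. We now check that $\kappa$ and $\beta$ exist and are small.

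If $2^{-j}<t\le2^{1-j}$ with $j\ge1$, then $y(t)-Y_\infty$ has the independent summand $Y_j-Y_{j+1}$. That summand is uniform on a cube of side $2^{1-j}\in[t,1]$. So $y(t)-Y_\infty$ has density at most $(2/t)^d$ on $\mathbb T$. Hölder's inequality and averaging over $t=R$ give
$$\|\kappa*v\|_\infty\le\sigma\|v\|_q\quad\text{for all }v. \tag{3}$$

If $X_*$ is the centre, then $\beta=0$. Otherwise, $R>1$ means that $s=\operatorname{dist}(X_*,\partial I)<\theta/2$, and then
$$y(R)=(1-2s/\theta)X_*+(2s/\theta)Y_0\in[0,4]^d.$$
Bound this distribution by a sum over the $2d$ faces, letting $s$ be the distance to the given face and leaving the other coordinates of $X_*$ unrestricted. For a face orthogonal to the $i$-th axis, condition on the $i$-th coordinate of $Y_0$. The $i$-th coordinate of the displayed point increases in $s$ at rate at least $2/\theta-1\ge1/\theta$. Given $s$, the other coordinates are independent, with Lebesgue densities at most $2$. Therefore $\|\beta\|_\infty\le C_d\,\theta$.

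Assume $\sigma\le1/4$, so that $p\ge3/4$. Define
$$h=\frac1p\sum_{n\ge0}(-\kappa/p)^{*n}*(f-\beta),\qquad\bar\kappa=\sum_{n\ge1}(\kappa/p)^{*n}.$$
By (3), $\|\bar\kappa*v\|_\infty\le2\sigma\|v\|_q$. Choose $\theta_*$ so small that
$$|ph-f|\le2C_d\,\theta+2\sigma b\le a/2. \tag{4}$$
Then $ph\ge f/2\ge a/2$, and (2) equals $f$. Since $p+\int\kappa+\int\beta=1$, integrating this identity gives $\int h=1$. So $h$ is an admissible input, and (a) holds.

*Part (c).* Primes denote the objects attached to $g$. By (4), $4\sigma b\le a$. Hence
$$\begin{aligned}
p\,|h_j-h_j'|&\le|K_j*(f-g)|+\bar\kappa*|K_j*(f-g)|\\
&\le e_j\big(K_j*(f+g)+4\sigma b\big)\le2e_j\,K_j*(f+g)\le4e_j\,p\,(h_j+h_j').
\end{aligned}$$
If $e_j\le1/8$, it follows that $|\log h_j-\log h_j'|\le16e_j$.

We claim that whenever $Y_{j-1}=Y_{j-1}'$,
$$|R_j-R_j'|\le\Delta_j,\qquad\text{and}\qquad Y_j\ne Y_j'\ \Longrightarrow\ R_j,R_j'\ge2^{1-j}-\Delta_j. \tag{5}$$
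This is trivial if $32e_j\ge\theta_j$. Otherwise each score changes by at most $16e_j$. Thus $|V_j-V_j'|\le32e_j$, and a change of winner forces $V_j,V_j'\le32e_j$. Now (5) follows from $|(s^+)^\alpha-(t^+)^\alpha|\le|s-t|^\alpha$.

Let $\Delta=\sup_j\Delta_j$, and let $J\le\infty$ be the first index with $Y_J\ne Y_J'$. Put
$$\hat R=\max\Big\{2^{1-J},\ \sup_{0\le j<J}R_j\Big\},$$
and define $\hat R'$ likewise. We have $R_0=R_0'$, and $R_j,R_j'\le2^{1-J}$ for $j\ge J$. So (5) shows that each of $|R-\hat R|$, $|\hat R-\hat R'|$ and $|\hat R'-R'|$ is at most $\Delta$. The paths $y$ and $y'$ are $4$-Lipschitz and agree on $[2^{1-J},2]$, which contains $\hat R$ and $\hat R'$. Therefore $\|y(R)-y'(R')\|\le12\Delta$. ∎

### 3.3 A transform for unbounded densities

**Theorem 4.** *If $1\le q<\infty$ and $0<\gamma<q/(q+d)$, then $\mathcal F_q(a,b)$ has a transform with $\omega(\delta)\le C\delta^\gamma$.*

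*Proof of theorem 4.* Choose an integer $n\ge2$ and a real $m>d/q$ such that $1/\gamma=1+m+d/n$. Let $X_*$ be the centre of $I$, and take $\alpha=1/(1+m)$ and $\theta_j=\theta2^{-jm}$. Then $R_0=0$. Since $V_j$ has density at most $1$,
$$\sigma\le\sum_{j\ge1}2^{jd/q}\,\theta_j\int_0^1t^{-\alpha d/q}\,dt\le C\theta .$$
So lemma 3 applies for a small fixed $\theta$. We set $X_f=\Psi(f,X_*)$, and it remains to estimate $e_j$.

Let $\varphi$ be the density on $\mathbb R$ of one coordinate of $\sum_{i\ge1}\zeta_i$. It is even, unimodal and compactly supported. It is also smooth, because its Fourier transform decays faster than any power. The Landau–Kolmogorov inequality on a half-line reads
$$\|\varphi'\|_\infty\le C_n\|\varphi\|_\infty^{1-1/n}\|\varphi^{(n)}\|_\infty^{1/n}.$$
Applied on $(-\infty,-|t|]$, it gives $|\varphi'(t)|\le C\varphi(t)^{1-1/n}$. Thus $\varphi^{1/n}$ is Lipschitz. By scaling, $K_j^{1/n}$ is Lipschitz on $\mathbb T$ with constant $C2^{j(1+d/n)}$ for $j\ge1$. Hence
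$$|K_j(x)-K_j(x')|\le C2^{j(1+d/n)}\|x-x'\|\,\big(K_j(x)+K_j(x')\big)^{1-1/n}.$$

Suppose that $W(f,g)\le\delta$. Lift an optimal coupling to $\mathbb T$ by multiplying the coordinates of both points by the same independent fair signs. Jensen's inequality gives
$$|K_j*(f-g)|\le C\delta\,2^{j(1+d/n)}\big(K_j*(f+g)\big)^{1-1/n}.$$
As $K_j*(f+g)\ge2a$, we may take $e_j=C\delta2^{j(1+d/n)}$. Since $\gamma\le\alpha$,
$$\Delta_j\le2^{1-j}\big(C\delta\,2^{j/\gamma}\big)^\gamma\le C\delta^\gamma ,$$
and lemma 3(c) completes the proof. ∎

### 3.4 An optimal transform for bounded densities

To obtain $\delta\log(1/\delta)$ from one application of lemma 3, we would want $\theta_j$ of order $1/j$. These widths are not summable, so $\sigma$ would not be small. Instead we restart the construction in small cubes. Each restart multiplies earlier discrepancies by a constant, and we absorb this by letting the blocks of scales grow faster.

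**Lemma 4.** *Let $f,g\le b$ be densities on $I$ with $W(f,g)\le\delta$. Let $\bar f,\bar g$ be their averages over the dyadic cubes of side $s$. For every axis-parallel box $D\subseteq I$ with sides at most $\ell$,*
$$\Big|\int_D(\bar f-\bar g)\Big|\le\frac{C\delta\,\ell^d}{\max\{\ell,s\}}.$$

*Proof of lemma 4.* We first note that $|\int_D(f-g)|\le C\delta\ell^{d-1}$. For $\delta\le\ell$, the left side is at most $b$ times the volume of the $\delta$-shell around $D$. For $\delta>\ell$, it is at most $b\ell^d$.

In particular $|\bar f-\bar g|\le C\delta/s$, which settles the case $\ell\le s$. If $\ell>s$, the dyadic cubes inside $D$ form a box, possibly empty, on which $\bar f-\bar g$ and $f-g$ have the same integral. The rest of $D$ has volume at most $2ds\ell^{d-1}$. Each part contributes at most $C\delta\ell^{d-1}$. ∎

**Theorem 5.** *The class $\mathcal F_\infty(a,b)$ has a transform with $\omega(\delta)\le C\delta\log(1/\delta)$ for all $0<\delta\le1/2$.*

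*Proof of theorem 5.* We use lemma 3 for $\mathcal F_\infty(a/b,b/a)$, with $X_*$ uniform and $\alpha=1$. For an integer $n\ge1$, take
$$\theta_j=\theta/n\quad(j\le n),\qquad\theta_j=\theta\,2^{n-j}\quad(j>n).$$
Then $\sigma\le2d\theta+\sum_j\theta_j=(2d+2)\theta$, so one value $\theta=\theta(d,a,b)$ works for every $n$. Let $L=1+8/\theta$, and fix an integer $A\ge2L$.

Put $n_0=0$ and $n_k=A^k$ for $k\ge1$. Let $f_k$ be the average of $f$ over the dyadic cubes of side $2^{-n_k}$. At stage $k\ge0$, write $r=2^{-n_k}$ and $n=n_{k+1}-n_k$, and take an independent copy $\Psi$ of the map in lemma 3 with the above widths.

For each closed dyadic cube $Q$ of side $r$, let $S_Q:I\to Q$ be the scaling and translation onto $Q$, and let $f_k(Q)$ be the average of $f$ on $Q$. Define
$$u_{f,Q}=\frac{f_{k+1}\circ S_Q}{f_k(Q)}\in\mathcal F_\infty(a/b,b/a),\qquad \Psi_k(f,x)=S_Q\Psi\big(u_{f,Q},S_Q^{-1}x\big)\quad(x\in Q).$$
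By lemma 3(b), these maps fix the cube boundaries. They therefore join into one $L$-Lipschitz map $\Psi_k(f,\cdot)$ on $I$.

Start from one independent uniform point $X^{(0)}$ for all $f$, and set
$$X_f^{(k+1)}=\Psi_k\big(f,X_f^{(k)}\big).$$
If $X_f^{(k)}\sim f_k$, then it is conditionally uniform on each $Q$, so lemma 3(a) gives $X_f^{(k+1)}\sim f_{k+1}$. From stage $k$ on, the point stays in one closed cube of side $2^{-n_k}$. It thus converges to a limit $X_f\sim f$, with
$$\|X_f-X_f^{(k)}\|\le2^{-n_k}. \tag{6}$$

Now let $W(f,g)\le\delta$. Lemma 4 gives $|f_k(Q)-g_k(Q)|\le C\delta/r$. We also apply it to $f_{k+1}-g_{k+1}$ and rescale. For every box $D\subseteq I$ with sides at most $\ell\le1$, this yields
$$\Big|\int_D(u_{f,Q}-u_{g,Q})\Big|\le\frac{C\delta}r\,\ell^d\min\{1/\ell,2^n\}.$$
For $j\ge1$, the kernel $K_j$ is a mixture of uniform densities on cubes of side $2^{1-j}\le1$. Each such cube splits into at most $2^d$ boxes that $\Pi$ maps isometrically into $I$. Hence
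$$\|K_j*(u_{f,Q}-u_{g,Q})\|_\infty\le C(\delta/r)\,2^{\min\{j,n\}}.$$

Both densities are at least $a/b$, so we may take $e_j=C(\delta/r)2^{\min\{j,n\}}$ in lemma 3(c). Our widths give $\Delta_j\le Cn\delta/r$ for every $j$. Scaling back, we obtain
$$\|\Psi_k(f,x)-\Psi_k(g,x)\|\le C_1n_{k+1}\delta\quad\text{for all }x\in I,$$
where $C_1$ does not depend on $k$.

The discrepancies $D_k=\|X_f^{(k)}-X_g^{(k)}\|$ therefore satisfy
$$D_0=0,\qquad D_{k+1}\le LD_k+C_1n_{k+1}\delta.$$
Since $A\ge2L$, induction gives $D_k\le2C_1n_k\delta$. Take the least $k\ge1$ with $n_k\ge\log_2(1/\delta)$. Then $n_k\le A\log_2(1/\delta)$, and (6) yields
$$\|X_f-X_g\|\le2C_1A\,\delta\log_2(1/\delta)+2\delta .$$
This is the required bound. ∎

Theorems 1, 2, 4 and 5 together prove the theorem of the introduction.

*Remark 2.* The bounds in theorems 4 and 5 hold for all pairs $f,g$ on a single event of probability one. Both transforms use countably many independent uniform variables, so they are functions of one stream of unbiased bits. We make no claim about their computational cost.

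## 4 Conclusion and further research

For densities on a cube that are bounded above and below, the stability of inversion extends to every dimension $d\ge2$ with exactly one logarithmic factor lost. Three questions remain open.

1. For $1\le q<\infty$, is the endpoint exponent $q/(q+d)$ attained?
2. How does the best constant in theorem 5 depend on $d$ and on $b/a$?
3. Can a transform for $\mathcal F_\infty(a,b)$ with modulus $O(\delta\log(1/\delta))$ be evaluated to accuracy $\epsilon$ with $d\log_2(1/\epsilon)+O(1)$ expected bits? This would match the lower bound of [6] up to an additive constant.
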